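# OPTIMAL ELIMINATION THRESHOLDS FOR VALUE-AT-RISK SELECTION UNDER A CONDITIONAL VALUE-AT-RISK CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prescribed Conditional Value-at-Risk (CVaR) determines, for each portfolio, a Value-at-Risk (VaR) and a probability level. Hepworth, Atkinson, and Szechtman gave time-uniform error thresholds for both quantities and used them to select the best portfolio by sequential elimination. We determine the optimal VaR threshold under their assumptions, including its leading constant. It is smaller than theirs at every sample size, and it passes from a cube-root to a square-root rate as samples accumulate. The matching lower bound covers all estimators and all values of the model parameters. We also find the optimal rate for heavy-tailed losses and the optimal large-sample order for the probability level. For the level, the dependence of the sample size on the density lower bound $\zeta$ falls from $\zeta^{-6}$ to $\zeta^{-1}$.

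## 1 INTRODUCTION

In the selection version of the multi-armed bandit problem, an agent samples from $S\ge2$ unknown distributions (arms) and must name the best one with error probability at most $\delta$. Sequential elimination (Even-Dar, Mannor, and Mansour 2006) discards an arm once its estimate trails the leader by twice an error threshold. The threshold therefore determines the cost of the method.

For risk measures at a given probability level, selection is well understood. Quantiles are treated in (Howard and Ramdas 2022), and (Agrawal, Koolen, and Juneja 2021) give algorithms for VaR and CVaR that are instance-optimal as $\delta\to0$. The problem posed in (Hepworth, Atkinson, and Szechtman 2017), henceforth HAS, is the inverse one. A CVaR value $C$ is prescribed, and arm $s$ is ranked by the root $k_s$ of

$$E[X_s\mid X_s>k]=C, \tag{1}$$

or by the level $\alpha_s=P(X_s\le k_s)$. The quantity $1-\alpha_s$ is the buffered probability of exceedance (Mafusalov and Uryasev 2018). Its empirical estimator is studied asymptotically in (Mafusalov, Shapiro, and Uryasev 2018).

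Two general theories bear on the root. The supermartingales of (Casgrain, Larsson, and Ziegel 2024) give data-dependent confidence sequences for roots of estimating equations, but do not identify the smallest worst-case width. The testing approach of (Donoho and Liu 1991) and (Juditsky and Nemirovski 2020) treats functionals with convex sublevel and superlevel sets. It describes the fixed-sample minimax risk within constant factors, through a modulus or an optimization problem that remains to be evaluated. To our knowledge, the thresholds of HAS are still the best explicit ones for their model, and no lower bound has been given for it.

In that model the losses have a density of at least $\zeta$ on $(a,b)$. With $B=b-C$, and omitting constants and logarithms, the number of samples spent on an arm with gap $\Delta$ improves as follows.

| Criterion | HAS | This paper |
|---|---|---|
| VaR | $\dfrac{(b-a)^2}{\zeta^4B^4\Delta^2}$ | $\min\left\{\dfrac1{\zeta^3B\Delta^2},\dfrac{B}{\zeta^2\Delta^3}\right\}$ |
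| Level | $\dfrac{(b-a)^2}{\zeta^6B^8\Delta^2}$ | $\dfrac1{\zeta B\Delta^2}$ |

Our main result is more precise than the table. Theorem 1 gives an explicit finite-sample VaR threshold, and Theorem 2 shows that no estimator can improve its leading constant.

Several of our tools are classical. Building a fixed-width interval from a monotone family of tests goes back to (Huber 1968). The union bound over blocks of time is the stitching method (Howard, Ramdas, McAuliffe, and Sekhon 2021). The iterated-logarithm lower bound adapts the idea of (Farrell 1964); see (Duchi and Haque 2024) for general bounds of that order. Truncation of heavy tails is used as in (Bubeck, Cesa-Bianchi, and Lugosi 2013).

Section 2 treats the VaR, including heavy-tailed losses, and Section 3 treats the level. Section 4 concludes, and the proofs are collected in the appendices.

## 2 SELECTING BY VALUE-AT-RISK

All samples are independent, and those from one arm are identically distributed. Fix $a<C<b$ and $\zeta>0$. Let $\mathscr P$ be the set of laws satisfying the assumptions of HAS:

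A1. $E[X]<C$.

A2. $X$ takes values in $(a,b)$.

A3. $X$ has a density that is at least $\zeta$ on $(a,b)$.

HAS state A1 with a positive margin, which does not enter their thresholds. Call a deterministic sequence $(r_n)$ *valid* if there are estimators $\tilde k_{s,n}$, based on the first $n$ samples of all arms, such that

$$P\big(|\tilde k_{s,n}-k_s|\le r_n,\ \forall n,\ \forall s\big)\ge1-\delta$$

whenever all the arms belong to $\mathscr P$. Theorem 1 of HAS asserts that the empirical root makes the following sequence valid:

$$\varepsilon_n^0=\frac{b-a}{\zeta\psi_0}\left(\frac1{2n}\log\frac{\pi^2n^2S}{3\delta}\right)^{1/2},\qquad \psi_0=\frac{\zeta B^2}{4-2\zeta B}. \tag{2}$$

We work with the *depth* $d=C-k$ of the root. Put $m=1-\zeta(b-a)$ and $p=m+\zeta B\le1$, and define

$$\psi=\frac{\sqrt{m^2+\zeta^2B^2}-m}{\zeta},\qquad D=\sqrt{B^2+2mB/\zeta},\qquad \bar\psi=\min\{C-a,D\},\qquad W=\bar\psi-\psi .$$

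Every depth lies in $[\psi,\bar\psi]$ by Lemma 5.1. We assume $W>0$, since otherwise there is nothing to estimate. Directly from the definitions,

$$\psi\le B\le D,\qquad \zeta D\le p,\qquad \zeta D^2\le2pB,\qquad \frac{\zeta B^2}{2p}\le\frac{\zeta B^2}{2m+\zeta B}\le\psi\le\frac{\zeta B^2}{p}. \tag{3}$$

The depth is the zero of the function $G(t)=E[(X-C)\mathbf 1\{X>C-t\}]$, which is nonincreasing for $t\ge0$. When $d$ is small, $G$ may be nearly flat at its zero. However, the variable inside the expectation then has small variance. The following functions balance the two effects:

$$V(t)=Bt(p+\zeta t)-\frac{\zeta(B+t)^3}{6},\qquad w(\varepsilon)=\max_{\psi\le t\le\bar\psi}\frac{V(t)}{(t+\varepsilon)^2},$$

$$J(\varepsilon)=\frac{\zeta^2\varepsilon^2}{2w(\varepsilon)+4\zeta B\varepsilon/(\psi+\varepsilon)},\qquad H(\varepsilon)=\frac{\zeta^2\varepsilon^2(\psi+\varepsilon)}{pB}. \tag{4}$$

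The function $J$ will be the error exponent, and $H$ is a simpler function of the same order. Note that $J$ is continuous and $J(\varepsilon)/\varepsilon$ is increasing.

Let $G_n$ be the empirical version of $G$. For $0<\varepsilon\le W/2$, our estimator is

$$\hat k_n=C-\varepsilon-\min\{T_n,\ \bar\psi-2\varepsilon\},\qquad T_n=\inf\{t\ge\psi:G_n(t)\le\zeta\varepsilon(t+\varepsilon)\}. \tag{5}$$

Like the empirical root, it can be computed by sorting the samples. Below, $c$ denotes a positive absolute constant whose value may change between occurrences.

### 2.1 Algorithm

For $2^{j-1}\le n<2^j$, let $\Lambda_n=\log(Sj/\delta)$. Split $[2^{j-1},2^j)$ into $\lceil\Lambda_n\rceil$ equal half-open *blocks*, and let $\underline n$ be the left endpoint of the block containing $n$. Set

$$u_n=\frac{\Lambda_n+3\log(1+\Lambda_n)+\log4}{\underline n},\qquad \varepsilon_n=\min\{W/2,\ J^{-1}(u_n)\}. \tag{6}$$

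Since $n/\underline n\le1+1/\lceil\Lambda_n\rceil$, we have $\Lambda_n\le nu_n\le2\Lambda_n+8$, and $nu_n\sim\Lambda_n$ as $\Lambda_n\to\infty$. Let $\hat k_{s,n}$ be the estimator (5) for arm $s$ with $\varepsilon=\varepsilon_n$, and write

$$\rho(u)=\min\left\{\frac W2,\ \left(\frac{pBu}{\zeta^2}\right)^{1/3},\ \left(\frac{pBu}{\zeta^2\psi}\right)^{1/2}\right\}.$$

**Theorem 1** Let A1–A3 hold and $0<\delta<1$. Then

$$P\big(|\hat k_{s,n}-k_s|\le\varepsilon_n,\ \forall n,\ \forall s=1,\dots,S\big)\ge1-\delta .$$

For every $n$, we have $\varepsilon_n\le\rho(4u_n)$ and $\varepsilon_n<\varepsilon_n^0$.

The threshold has two regimes, by Lemma 5.1(e). For fixed $a,b,C,\zeta$, as $u_n\to0$,

$$\varepsilon_n\sim\sigma\sqrt{2u_n},\qquad \sigma^2=\frac m{\zeta^2}+\frac{B^3+\psi^3}{3\zeta\psi^2}. \tag{7}$$

If instead the parameters vary so that $\psi/\varepsilon_n\to0$ and $\varepsilon_n/W\to0$, then

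$$\varepsilon_n\sim\left(\frac{pBu_n}{2\zeta^2}\right)^{1/3}. \tag{8}$$

Appendix A also shows that the empirical root of HAS, projected onto $[C-\bar\psi,C-\psi]$, admits the threshold $H^{-1}(24u_n)$. It thus attains both rates within constant factors.

**Algorithm 1** VaR elimination with thresholds (6)

```
Start with all arms active and n = 1
while more than one arm is active do
  Take one new sample from each active arm s and update k̂(s,n)
  Let M be the largest estimate among the active arms
  Deactivate every arm s with M − k̂(s,n) > 2 ε(n)
  Increase n by one
end while
Return the active arm
```

Reversing the comparison selects the smallest root. The cost of the algorithm is given in Corollary 1 below.

### 2.2 Optimality

**Theorem 2** Let $\delta\le1/20$, and let $(r_n)$ be any valid sequence.

(i) For every $n$ and all parameter values, $r_n\ge c\,\rho\big(n^{-1}\log(S/\delta)\big)$.

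(ii) Let $n,S,\delta,a,b,C,\zeta$ vary in any way such that $\log\log(4n)/\log(S/\delta)\to0$ and $\varepsilon_n/W\to0$. Then $\liminf r_n/\varepsilon_n\ge1$.

(iii) For fixed $S,\delta,a,b,C,\zeta$, we have $\limsup_{n\to\infty}r_n/\varepsilon_n\ge1$.

Part (ii) shows that the constants in (7) and (8) are exact, as is the transition between them. Part (iii) shows that the iterated logarithm in $\Lambda_n$ is necessary, with the constant we obtain.

Suppose the best arm $s^*$ is unique, and put $\Delta_s=k_{s^*}-k_s$.

**Corollary 1** With probability at least $1-\delta$, Algorithm 1 returns $s^*$ after at most

$$c\sum_{s\ne s^*}\frac1{H(\Delta_s)}\log\left(\frac S\delta\log\Big(e+\frac1{H(\Delta_s)}\Big)\right) \tag{9}$$

samples. Conversely, let $\delta\le1/20$ and $0<\Delta\le W/300$. There is an instance with all gaps equal to $\Delta$ that has the following property. If a procedure errs with probability at most $\delta$ on every instance, and on this one returns $s^*$ within $N$ samples with probability at least $1-\delta$, then $N\ge cS\log(1/\delta)/H(\Delta)$.

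### 2.3 Unbounded Losses

HAS close by noting that a moment bound can replace bounded support. We give the optimal rate under such a bound.

Fix $q>1$, $\beta>0$ and $\varphi\ge0$, and let $q'=q/(q-1)$. Let $\mathscr Q$ consist of the laws with a density for which $E(X-C)_+^q\le\beta^q$, equation (1) has a root $k$ with $C-k\ge\varphi$, and the density is at least $\zeta$ on $(k,C)$. Such a root is unique. The choice $\varphi=0$ imposes no condition on the depth. Define

$$H_q(\varepsilon)=(\zeta\varepsilon)^{\max\{2,q'\}}\left(\frac{\varphi+\varepsilon}{\beta}\right)^{q'},\qquad \tau=\left(\frac{2\beta^q}{\zeta\varepsilon(\varphi+\varepsilon)}\right)^{1/(q-1)} .$$

Compute $T_n$ as in (5) from the clipped samples $\min\{X_i,C+\tau\}$, with $\varphi$ in place of $\psi$. Set $\check k_n=C-\varepsilon-T_n$.

**Theorem 3** There is a constant $c_q$, depending only on $q$, with the following property. If $\varepsilon>0$ and $\varphi+\varepsilon\le\min\{\beta/4,1/(44\zeta)\}$, then for every $n_0>0$,

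$$\sup_{\mathscr Q}P\big(\exists n\ge n_0:|\check k_n-k|>\varepsilon\big)\le2e^{-n_0H_q(\varepsilon)/c_q}.$$

Moreover, every estimator $\tilde k_n$ based on $n$ samples satisfies

$$\sup_{\mathscr Q}P\big(|\tilde k_n-k|>\varepsilon\big)\ge\tfrac14e^{-c_qnH_q(\varepsilon)}.$$

By the union bound (11) below, Algorithm 1 can use the thresholds $H_q^{-1}(c_qu_n)$, eliminating only when they lie in the stated range. For example, with a second-moment bound the minimax error is of order $n^{-1/4}$ until it reaches $\varphi$, and of order $n^{-1/2}$ afterwards.

## 3 SELECTING BY CVAR LEVEL

We return to A1–A3 and keep the level estimator $\alpha_{s,n}$ of HAS. It can be written as

$$1-\alpha_{s,n}=\frac1n\max\Big\{|U|:U\subseteq\{1,\dots,n\},\ \sum_{i\in U}(X_{s,i}-C)\ge0\Big\}.$$

The threshold in their Theorem 2 carries the factor $(b-a)/(\zeta\psi_0^2)$, which is of order $(b-a)\zeta^{-3}B^{-4}$. We replace it by $(\zeta B)^{-1/2}$, and we bound the error relative to the tail probability.

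**Theorem 4** Let A1–A3 hold. With probability at least $1-\delta$, for all $s$ and all $n$ with $10u_n\le\zeta B$,

$$|\alpha_{s,n}-\alpha_s|\le(1-\alpha_s)\sqrt{\frac{40u_n}{\zeta B}}\le\varepsilon_n':=2p\sqrt{\frac{40u_n}{\zeta B}} .$$

Conversely, if $\delta\le1/20$ and $(r_n)$ is valid for estimating the levels, then $(r_n/\zeta)$ satisfies the conclusions of Theorem 2.

Once the last term of $\rho(u)$ is the smallest, (3) gives $\zeta\rho(u)\ge p\sqrt{u/(\zeta B)}$. The factor $p/\sqrt{\zeta B}$ is therefore optimal up to an absolute constant.

To select the largest level, run Algorithm 1 with $\alpha_{s,n}$ and $\varepsilon'_n$, eliminating only when $10u_n\le\zeta B$. The argument for Corollary 1 gives the bound (9), with gaps $\Delta_s=\alpha_{s^*}-\alpha_s$ and with $\zeta B\Delta_s^2/p^2$ in place of $H(\Delta_s)$.

## 4 CONCLUDING REMARKS

Theorems 1 and 2 determine, to first order, the best deterministic VaR threshold in the model of HAS. The optimality is in the worst case over the model, so data-dependent intervals may be shorter for particular distributions. For heavy tails and for the level, we have found the optimal orders but not the exact constants. The selection bound (9) is shown to be tight only for equal gaps and small $\delta$.

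## 5 APPENDICES

Throughout, we translate so that $C=0$, and write $Y_t=X\mathbf 1\{X>-t\}$. Thus $G(t)=EY_t$.

We use a maximal form of Bernstein's inequality. If $Z_i$ are i.i.d. with $Z_i\le M$, $M\ge0$ and $EZ_i^2\le v$, then for $x,n_0>0$,

$$P\Big(\exists n\ge n_0:\frac1n\sum_{i\le n}Z_i-EZ_1\ge x\Big)\le\exp\left(-\frac{n_0x^2}{2(v+Mx/3)}\right). \tag{10}$$

Indeed, $\log Ee^{\lambda(Z_1-EZ_1)}\le\lambda^2v/(2-2\lambda M/3)$ for $0<\lambda<3/M$ (Boucheron, Lugosi, and Massart 2013, Sections 2.7–2.8). Apply Ville's inequality to the resulting supermartingale with $\lambda=x/(v+Mx/3)$. We call $x^2/(2(v+Mx/3))$ the *exponent* of (10).

The blocks are chosen so that

$$\sum_{\text{blocks}}2Se^{-\underline nu_n}\le\frac\delta2\sum_{j\ge1}\frac1{j(1+\log j)^2}\le\delta . \tag{11}$$

### A. Proof of Theorem 1

If $\varepsilon_n=W/2$, then (5) returns the midpoint of the possible roots, and the error bound holds surely. Otherwise, fix an arm and a block. Write $\varepsilon=\varepsilon_n$ and $h(t)=\zeta\varepsilon(t+\varepsilon)$. An error larger than $\varepsilon$ requires $T_n>d$ or $T_n<d-2\varepsilon$.

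If $T_n>d$, then $G_n(d)>h(d)$. We have $EY_d=0$ and $Y_d\le B$, and $EY_d^2\le V(d)$ by Lemma 5.1(b) below. The exponent in (10) is therefore at least

$$\frac{h(t)^2}{2(V(t)+2Bh(t))} \tag{12}$$

with $t=d$.

If $T_n<t:=d-2\varepsilon$, then $t>\psi$, and $G_n(t)\le h(t)$ because $G_n-h$ is decreasing. Lemma 5.1(a) gives $G(t)\ge2h(t)$. Hence $x=G(t)-h(t)$ satisfies $x\ge h(t)$ and $x\le G(t)\le2x$. Apply (10) to $-Y_t\le t$. Since

$$EY_t^2+tx/3\le V(t)+(B-t)G(t)+tx/3\le V(t)+2Bx,$$

and $x^2/(V(t)+2Bx)$ increases with $x$, the exponent is again at least (12).

Dividing the numerator and denominator of (12) by $(t+\varepsilon)^2$ shows that it is at least $J(\varepsilon)=u_n$. The arm thus fails somewhere in the block with probability at most $2e^{-\underline nu_n}$, and (11) gives the probability statement. By Lemma 5.1(d), $H(\varepsilon_n)\le4J(\varepsilon_n)\le4u_n$, so $\varepsilon_n\le\rho(4u_n)$.

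It remains to compare with (2). Let $L=\log(\pi^2n^2S/(3\delta))>1$. By (3) and $m\le1-\zeta B$, we have $\psi\ge2\psi_0$. Also $\psi\le\min\{-a,B\}$, so $\zeta\psi\le1/2$ and $(b-a)^2\ge4B\psi$. Consequently,

$$(\varepsilon_n^0)^2\ge\frac{2L(b-a)^2}{n\zeta^2\psi^2}\ge\frac{8L}{n}\max\left\{(b-a)^2,\frac{B}{\zeta^2\psi}\right\}.$$

For $n\le32$ this exceeds $(W/2)^2$. For $n>32$ we have $L>\Lambda_n+4\ge nu_n/2$, so it exceeds $4pBu_n/(\zeta^2\psi)$. In both cases $\varepsilon_n^0>\varepsilon_n$. ∎

*The projected empirical root.* The empirical root is $\inf\{k\ge a:G_n(-k)\ge0\}$. Suppose its projection errs by more than $\varepsilon$. Then for one of $t=d\pm\varepsilon$, we have $t\in[\psi,\bar\psi]$ and $G_n(t)G(t)\le0$.

Put $y=\max\{t,d\}\ge\psi+\varepsilon$. Lemma 5.1 gives $x=|G(t)|\ge\zeta\varepsilon y/2$, and $v+Mx/3\le pBy+2Dx$ in (10). Since $\zeta D\varepsilon\le\zeta D^2\le2pB$, the exponent is at least $\zeta^2\varepsilon^2y/(24pB)\ge H(\varepsilon)/24$. Together with (11), this proves the claim made in Section 2.1.

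**Lemma 5.1** For every law in $\mathscr P$ the following hold.

(a) $G(t)-G(t')\ge\zeta(t'^2-t^2)/2$ for $0\le t\le t'\le-a$. The depth is unique and lies in $[\psi,\bar\psi]$.

(b) $EY_t^2\le V(t)+(B-t)G(t)$ for $0\le t\le-a$.

(c) $pBt/3\le V(t)\le pBt$ and $0\le V'(t)\le pB$ for $\psi\le t\le D$.

(d) For $0<\varepsilon\le W/2$,
$$\frac{H(\varepsilon)}4\le J(\varepsilon)\le6H(\varepsilon),\qquad J(\varepsilon)\le\frac{\zeta^2\varepsilon^2}{2w(\varepsilon)}\le\Big(1+\frac{24\varepsilon}W\Big)J(\varepsilon).$$

(e) For fixed parameters, $J(\varepsilon)\sim\varepsilon^2/(2\sigma^2)$ as $\varepsilon\to0$. If $\psi/\varepsilon\to0$ and $\varepsilon/W\to0$, then $J(\varepsilon)\sim2\zeta^2\varepsilon^3/(pB)$.

**Proof of Lemma 5.1.** (a) The inequality follows from A3. As $G(0)>0>G(-a)$, there is a unique zero $d$. If $f$ is the density, then $f-\zeta$ is nonnegative on $(a,b)$ with mass $m$, and

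$$0=G(d)=\frac{\zeta(B^2-d^2)}2+\int_{-d}^Bx(f(x)-\zeta)\,dx .$$

The integral lies in $[-md,mB]$. Since $2m\psi+\zeta\psi^2=\zeta B^2$, this gives $\psi\le d\le D$.

(b) As in the variance bound of (Bhatia and Davis 2000), use the identity

$$EY_t^2=Bt\,P(X>-t)+(B-t)G(t)-\int_{-t}^B(B-x)(x+t)f(x)\,dx . \tag{13}$$

By A3, $P(X>-t)\le p+\zeta t$, and the integral is at least $\zeta(B+t)^3/6$.

(c) The upper bound on $V$ follows from $(B+t)^3\ge27Bt^2/4$. For the lower bound, write

$$V(t)=mBt+\zeta(B^2t+Bt^2)/2-\zeta(B^3+t^3)/6,$$

and insert $\zeta B^2\le2mt+\zeta t^2$ and $\zeta t^2\le\zeta B^2+2mB$ into the last term. Finally, $V'(t)=pB-\zeta(B-t)^2/2$, which lies in $[0,pB]$ by (3).

(d) Part (c), with $t=\psi+\varepsilon$ for the lower bound, gives

$$\frac{pB}{12(\psi+\varepsilon)}\le w(\varepsilon)\le\frac{pB}{\psi+\varepsilon}.$$

Substitute these bounds and $\zeta\varepsilon\le p\varepsilon/W$ into (4).

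(e) The function $2V(t)-tV'(t)=mBt+\zeta(B^2t/2+t^3/6-B^3/3)$ is increasing. At $t=\psi$ it equals $\zeta(B^3+\psi^3+3B\psi(B-\psi))/6>0$. Hence $V(t)/t^2$ decreases for $t\ge\psi$, and $w(0)=V(\psi)/\psi^2=\zeta^2\sigma^2$. This proves the first claim.

For the second, (c) gives $w(\varepsilon)\le pB/(4\varepsilon)$. Taking $t=\varepsilon$, and using $(B+\varepsilon)^3\le4(B^3+\varepsilon^3)$ and (3), gives

$$w(\varepsilon)\ge\frac{pB}{4\varepsilon}\left(1-\frac{4\psi}{3\varepsilon}-\frac{4\varepsilon^2}{3D^2}\right).$$

Now apply (d). ∎

### B. Proof of Theorem 2

For laws $P,Q$ with positive densities $f,g$ on $(a,b)$, put

$$K(P,Q)=\int\frac{(f-g)^2}{2\min\{f,g\}} .$$

Taylor's theorem applied to $f\log(f/g)-f+g$ gives $\mathrm{KL}(P\|Q)\le K$. The inequality $|\log(f/g)|\le|f-g|/\sqrt{fg}$ gives $E_P\log^2(f/g)\le2K$. By Chebyshev's inequality, the log-likelihood ratio of $n$ samples exceeds $nK+\sqrt{8nK}$ with $P$-probability at most $1/4$. Hence, for any event $E$ determined by $n$ samples and independent randomness,

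$$Q(E)\ge\big(P(E)-\tfrac14\big)\exp\big(-nK-\sqrt{8nK}\big). \tag{14}$$

Fix $n$ with $r_n<W/300$, and take $\varepsilon\in(r_n,W/300]$. Use the family $(R_y)$ of Lemma 5.2 below, and define $y_0>0$ by $y_0^2=t^2+2\varepsilon(t+\varepsilon)$. Both $nK(R_{y_0},R_t)$ and $nK(R_{y_0},R_{t+2\varepsilon})$ are at most $x=(1+c_1\varepsilon/W)nJ(\varepsilon)$.

Any test between $R_t$ and $R_{t+2\varepsilon}$ gives one of its two answers with $R_{y_0}$-probability at least $1/2$. By (14), its average error probability is at least $e_0=\frac18\exp(-x-\sqrt{8x})$.

Assign one of these two laws to each arm, independently and uniformly. The posterior factorizes over the arms, so no rule recovers the whole assignment with probability above $(1-e_0)^S$. Estimators with threshold $r_n<\varepsilon$ recover it with probability at least $1-\delta$. Therefore $Se_0\le-\log(1-\delta)\le2\delta$. Letting $\varepsilon\downarrow r_n$ yields

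$$x_n+\sqrt{8x_n}\ge\log\frac S{16\delta},\qquad x_n=\Big(1+\frac{c_1r_n}W\Big)nJ(r_n). \tag{15}$$

(i) The claim is immediate if $r_n\ge W/300$. Otherwise, (15) and $\delta\le1/20$ give $x_n\ge c\log(S/\delta)$. By Lemma 5.1(d), one of $\zeta^2r_n^3/(pB)$ and $\zeta^2\psi r_n^2/(pB)$ is then at least $c\log(S/\delta)/n$.

(ii) Suppose $r_n\le\xi\varepsilon_n$ along a subsequence, for some $\xi<1$. Since $J(\varepsilon)/\varepsilon$ increases, $J(r_n)\le\xi u_n$. Thus $x_n\le(\xi+o(1))\log(S/\delta)$. The hypothesis forces $\log(S/\delta)\to\infty$, so this contradicts (15).

(iii) Suppose the claim fails. By (7), there is $\xi\in(0,1)$ such that

$$r_n<z_n:=\xi\sigma\sqrt{2n^{-1}\log\log n}$$

for all large $n$. By Lemmas 5.1(e) and 5.2, we can fix $\varepsilon$ so small that

$$K(R_y,R_z)\le\frac{(y-z)^2}{2\xi\sigma^2}\qquad\text{for }y,z\in\mathscr Y=[t,t+2\varepsilon].$$

Give arm 1 the law $R_y$ and hold the other arms fixed. Let $\tau_z$ be the first $n$ at which the estimated depth of arm 1 differs from $z$ by more than $r_n$. Validity gives $R_z(\tau_z<\infty)\le\delta$. Set $n_j=j!$ and

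$$g_j(z)=R_z(n_{j-1}<\tau_z\le n_j).$$

These events are disjoint, so $\sum_jg_j(z)\le1$.

Let $y$ lie in the middle half of $\mathscr Y$, and let $j$ be large. At time $n_j$ the estimate cannot be within $r_{n_j}$ of both points $y\pm z_{n_j}$. For one of them, say $z$, we therefore have $R_y(\tau_z\le n_j)\ge1/2$. Moreover,

$$n_jK(R_y,R_z)\le\xi\log\log n_j=(\xi+o(1))\log j .$$

It follows that $n_{j-1}K(R_y,R_z)\to0$, and Pinsker's inequality gives $R_y(\tau_z\le n_{j-1})\le\delta+o(1)$. Thus $R_y(n_{j-1}<\tau_z\le n_j)\ge3/8$. By (14), $g_j(z)\ge j^{-\xi-o(1)}\ge1/j$ for all large $j$, uniformly in $y$.

We have shown that $g_j(y-z_{n_j})+g_j(y+z_{n_j})\ge1/j$. Integrating over $y$ gives $\int_{\mathscr Y}g_j\ge|\mathscr Y|/(4j)$ for all large $j$. This contradicts $\sum_jg_j\le1$. ∎

**Lemma 5.2** There is an absolute constant $c_1$ with the following property. For $0<\varepsilon\le W/300$, there are $t\ge\psi$ and laws $R_y\in\mathscr P$, $t\le y\le t+2\varepsilon$, such that $R_y$ has depth $y$, has density exactly $\zeta$ on $(a,-t)$, and

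$$K(R_y,R_z)\le\Big(1+\frac{c_1\varepsilon}W\Big)J(\varepsilon)\left(\frac{y^2-z^2}{2\varepsilon(t+\varepsilon)}\right)^2 .$$

**Proof of Lemma 5.2.** Put $\kappa=\varepsilon/W$ and $\eta=24\varepsilon/D\le24\kappa<1/12$.

*Choice of $t$.* The interval $[\psi/(1-2\eta),\ \bar\psi-96\varepsilon]$ is nonempty, because its left endpoint is at most $\psi+96\varepsilon$. Let $t$ be its closest point to a maximizer in the definition of $w(\varepsilon)$. The ratio of these two points lies between $1-96\kappa$ and its reciprocal. By Lemma 5.1(c), the derivative of $\log\big(V(t)/(t+\varepsilon)^2\big)$ with respect to $\log t$ lies in $[-2,3]$. Hence

$$V(t)\ge(1-96\kappa)^3\,w(\varepsilon)(t+\varepsilon)^2 . \tag{16}$$

*A law with depth $t$ and nearly maximal variance.* Start from $f_0=\zeta(1+2\eta\mathbf 1_{(-t,0)})$ on $(a,b)$. The mass still to be placed is $m'=m-2\eta\zeta t$. Put

$$\mu=\int_{-t}^Bxf_0(x)\,dx=\frac\zeta2\big(B^2-(1+2\eta)t^2\big).$$

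Then

$$m't-\mu=mt+\frac\zeta2\big((1-2\eta)t^2-B^2\big)>0,\qquad m'B+\mu=\frac\zeta2\big(D^2-t^2-2\eta t(2B+t)\big)>0 .$$

The first inequality uses $(1-2\eta)t\ge\psi$. The second uses $D-t\ge96\varepsilon\ge4\eta t$ and $D\ge B$. Adding them shows that $m'>0$, and so $-\mu/m'\in(-t,B)$.

For small $\iota>0$, we can therefore divide the mass $m'$ between uniform densities on $(-t,-t+\iota)$ and $(B-\iota,B)$ so that the resulting law $R$ has $E_RY_t=0$. By (13), as $\iota\to0$,

$$v:=E_RY_t^2\to V(t)-\eta\zeta t(Bt+t^2/3)\ge(1-5\eta)V(t),$$

where the inequality uses (3) and Lemma 5.1(c). Fix $\iota$ so that $v\ge(1-6\eta)V(t)\ge pBt/6$.

*Tilting.* Define $dR_y=(1+\lambda_yY_t)\,dR$, where $\lambda_y=\zeta(y^2-t^2)/(2v)$. By (3),

$$0\le\lambda_yt\le\frac{12\zeta\varepsilon(t+\varepsilon)}{pB}\le\frac{24\varepsilon}D=\eta .$$

The tilting factor is thus at least $1-\eta$ on $(-t,0)$, and at least 1 elsewhere. Since $(1+2\eta)(1-\eta)\ge1$, the measure $R_y$ is a probability law satisfying A2 and A3.

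Under $R_y$, we have $G(t)=\lambda_yv=\zeta(y^2-t^2)/2$, and the density on $(a,-t)$ is $\zeta$. Hence $G(y)=0$. Since $y<-a$, A1 also holds. Finally,

$$K(R_y,R_z)\le\frac{(\lambda_y-\lambda_z)^2v}{2(1-\eta)}\le\frac{\zeta^2(y^2-z^2)^2}{8(1-\eta)(1-6\eta)V(t)} .$$

The claim follows from (16) and Lemma 5.1(d). ∎

### C. Proof of Corollary 1

On the event of Theorem 1, arm $s^*$ is never removed, and arm $s$ is removed by the first round with $4\varepsilon_n<\Delta_s$. That inequality holds whenever

$$\frac{2\Lambda_n+8}{n}<\frac{H(\Delta_s)}{256},$$

because $H(\Delta_s)/256\le J(\Delta_s/4)$. By (3), $H(\Delta_s)\le2$, so solving for $n$ gives the summand in (9). Arm $s^*$ is sampled as often as the last arm removed.

For the converse, apply Lemma 5.2 with $\varepsilon=\Delta$. Give $s^*$ the law $R_{t+\Delta}$ and every other arm the law $R_{t+2\Delta}$. Replacing the law of an arm $s\ne s^*$ by $R_t$ makes that arm the best, and $\mathrm{KL}(R_{t+2\Delta}\|R_t)\le cH(\Delta)$.

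Halt the procedure after at most $N$ samples, and let $N_s$ count those taken from arm $s$. By Lemma 1 of (Kaufmann, Cappé, and Garivier 2016), $E[N_s]\,\mathrm{KL}(R_{t+2\Delta}\|R_t)$ is at least the binary relative entropy between the probabilities that the two instances give to any event observed by then.

The event that $s^*$ has been returned has probability at least $1-\delta$ under the first instance and at most $\delta$ under the second. Thus $E[N_s]\ge c\log(1/\delta)/H(\Delta)$. Summing over $s\ne s^*$ gives the result. ∎

### D. Proof of Theorem 3

Write $\ell=\varphi+\varepsilon$, and let $h$ be as in Appendix A. The constant $c_q$ may increase from line to line.

*Upper bound.* For $t\ge\varphi$, clipping lowers the mean of $Y_t$ by at most $\beta^q\tau^{1-q}=\zeta\varepsilon\ell/2\le h(t)/2$. As in Appendix A, an error requires one of two deviations of the clipped sample mean from its expectation:

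1. an upward deviation of at least $x=h(d)$, at $t=d$;
2. a downward deviation of at least $x=G(t)/4$, at $t=d-2\varepsilon>\varphi$, where $G(t)\ge2h(t)$.

In both cases $x\ge h(t)/2$, so that $\ell\le t+\varepsilon\le2x/(\zeta\varepsilon)$. Also $EX_+\le G(t)+t\le4x+t$.

The negative part of $Y_t$ contributes at most $t^2$ to the second moment. If $q\le2$, the clipped positive part contributes at most $\beta^q\tau^{2-q}\le\tau x$. If $q>2$, split it at $z=(\beta^q/\ell)^{1/(q-1)}\le\tau$. It then contributes at most

$$zEX_++\beta^qz^{2-q}\le z(4x+t+\ell)\le4\tau x+\frac{4zx}{\zeta\varepsilon}.$$

Apply (10) with $M=\max\{\tau,t\}$. The reciprocal of the exponent is at most

$$c\left(\frac{1+z/\ell}{(\zeta\varepsilon)^2}+\frac\tau{\zeta\varepsilon\ell}\right)=c\left(\frac{1+(\beta/\ell)^{q'}}{(\zeta\varepsilon)^2}+2^{q'-1}\Big(\frac\beta{\zeta\varepsilon\ell}\Big)^{q'}\right)\le\frac{c_q}{H_q(\varepsilon)} .$$

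*Lower bound.* Put $\mu=\zeta((2\ell+3\varepsilon)^2-4\ell^2)/2$, so that $\mu\le11\zeta\varepsilon\ell\le\ell/4$. Set

$$y_1=\left(\frac{\beta^q}{2\ell}\right)^{1/(q-1)},\qquad y_2=\left(\frac{\beta^q}{2\mu}\right)^{1/(q-1)}.$$

Then $\ell\le y_1<y_2$. Let $P$ have density $\zeta$ on $(-6\ell,0)$, an atom of mass $v=\ell(1-4\zeta\ell)/(y_1+\ell)\le1/2$ at $y_1$, and its remaining mass, which exceeds $1/4$, at $-\ell$. Its depth is $2\ell$, and $E_PX_+^q<\beta^q/2$.

For $y\in\{y_1,y_2\}$, obtain $Q$ by moving mass $\omega=\mu/(y+\ell)\le1/4$ from $-\ell$ to $y$. This raises $G(2\ell)$ by $\mu$, so $Q$ has depth $2\ell+3\varepsilon$. It raises $EX_+^q$ by at most $\beta^q/2$. Replace each atom by a sufficiently narrow uniform density with the same center, using a common width. The depths do not change, and both laws now belong to $\mathscr Q$.

The roots are $3\varepsilon$ apart. Any estimator therefore errs by more than $\varepsilon$, under one of the two laws, with probability at least $\frac12\int\min\{dP^n,dQ^n\}$.

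If $q\le2$, take $y=y_2$. The integral is at least $(1-\omega)^n\ge e^{-2n\omega}$, and $\omega\le\mu/y_2\le c_qH_q(\varepsilon)$.

If $q>2$, take $y=y_1$. Bounding relative entropy by the chi-squared divergence gives

$$\mathrm{KL}(Q\|P)\le\frac{\omega^2}v+4\omega^2\le c(\zeta\varepsilon)^2\frac{\ell}{y_1}\le c_qH_q(\varepsilon).$$

By the Bretagnolle–Huber inequality, the integral is at least $\frac12e^{-n\mathrm{KL}(Q\|P)}$. ∎

### E. Proof of Theorem 4

Fix an arm and a block with $\eta:=\sqrt{10u_n/(\zeta B)}\le1$. Put $\theta=1-\alpha$ and $\theta_n=1-\alpha_n$. By A3 and (3),

$$\zeta B\le\theta\le p+\zeta d\le2p .$$

*Upper deviation.* Let $Z=(1+X/d)_+$, the variable in the minimization formula of (Mafusalov and Uryasev 2018). It has mean $\theta$. If $\sum_{i\in U}X_i\ge0$, then $|U|\le\sum_{i\le n}Z_i$. Thus $\theta_n$ is at most the sample mean of $Z$.

We have $Z\le M=(B+d)/d$ and $EZ^2\le M\theta$. Also

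$$\frac\theta M=\frac{E(X+d)_+}{B+d}\ge\frac{\zeta B}2 .$$

Hence (10) bounds the probability that $\theta_n>(1+2\eta)\theta$ somewhere in the block, with exponent at least $\frac35\eta^2\zeta B=6u_n$.

*Lower deviation.* Define $\phi(x)=\mathbf 1\{x>0\}+(1-\eta)\mathbf 1\{-d<x\le0\}$, and consider the conditions

$$\frac1n\sum_{i\le n}\mathbf 1\{X_i>-d\}\ge(1-\eta)\theta,\qquad \sum_{i\le n}X_i\phi(X_i)\ge0 . \tag{17}$$

By (10), the first fails with exponent at least $\eta^2\theta/2\ge5u_n$.

For the second, put $\nu=EX_+=E[-X;\,-d<X\le0]$ and $M'=\max\{B,d\}$. These two expressions for $\nu$ give $\nu\ge\zeta M'^2/2$. The variable $X\phi(X)$ is at least $-M'$, has mean $\eta\nu$, and has second moment at most $2M'\nu$. The exponent is therefore at least

$$\frac{3\eta^2\nu}{14M'}\ge\frac{3\eta^2\zeta B}{28}\ge u_n .$$

Suppose (17) holds, and let $\Phi=\sum_{i\le n}\phi(X_i)\ge n(1-\eta)^2\theta$. If $\Phi\ge1$, the weights $\phi(X_i)/\Phi$ sum to one and are at most $1/\lfloor\Phi\rfloor$. The average of the largest $\lfloor\Phi\rfloor$ samples is then at least the weighted average, which is nonnegative. Hence $n\theta_n\ge\lfloor\Phi\rfloor$, which also holds trivially if $\Phi<1$. Since $\eta^2\theta\ge10u_n\ge1/n$,

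$$\theta_n\ge(1-\eta)^2\theta-1/n\ge(1-2\eta)\theta .$$

As $\underline nu_n\ge\log4$, the three failure probabilities sum to at most $2e^{-\underline nu_n}$. The upper bound now follows from (11).

For the converse, the law $R_y$ of Lemma 5.2 has level $\zeta(-y-a)$. On this family, a level estimator with error at most $r_n$ yields a root estimator with error at most $r_n/\zeta$. The proof of Theorem 2 uses only these families, so it applies to $(r_n/\zeta)$. ∎

## REFERENCES

Agrawal, S., W. M. Koolen, and S. Juneja. 2021. "Optimal Best-Arm Identification Methods for Tail-Risk Measures". *Advances in Neural Information Processing Systems* 34.

Bhatia, R., and C. Davis. 2000. "A Better Bound on the Variance". *American Mathematical Monthly* 107:353–357.

Boucheron, S., G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi. 2013. "Bandits with Heavy Tail". *IEEE Transactions on Information Theory* 59:7711–7717.

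Casgrain, P., M. Larsson, and J. Ziegel. 2024. "Sequential Testing for Elicitable Functionals via Supermartingales". *Bernoulli* 30. arXiv:2204.05680.

Donoho, D. L., and R. C. Liu. 1991. "Geometrizing Rates of Convergence, II". *Annals of Statistics* 19:633–667.

Duchi, J. C., and S. Haque. 2024. "An Information-Theoretic Lower Bound in Time-Uniform Estimation". arXiv:2402.08794.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

Farrell, R. H. 1964. "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests". *Annals of Mathematical Statistics* 35:36–72.

Hepworth, A. J., M. P. Atkinson, and R. Szechtman. 2017. "A Sequential Elimination Approach to Value-at-Risk and Conditional Value-at-Risk Selection". *Proceedings of the 2017 Winter Simulation Conference*.

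Howard, S. R., and A. Ramdas. 2022. "Sequential Estimation of Quantiles with Applications to A/B Testing and Best-Arm Identification". *Bernoulli* 28:1704–1728.

Howard, S. R., A. Ramdas, J. McAuliffe, and J. Sekhon. 2021. "Time-Uniform, Nonparametric, Nonasymptotic Confidence Sequences". *Annals of Statistics* 49:1055–1080.

Huber, P. J. 1968. "Robust Confidence Limits". *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 10:269–278.

Juditsky, A., and A. Nemirovski. 2020. "Near-Optimal Recovery of Linear and N-Convex Functions on Unions of Convex Sets". *Information and Inference* 9. arXiv:1804.00355.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17:1–42.

Mafusalov, A., A. Shapiro, and S. Uryasev. 2018. "Estimation and Asymptotics for Buffered Probability of Exceedance". *European Journal of Operational Research* 270:826–836.

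Mafusalov, A., and S. Uryasev. 2018. "Buffered Probability of Exceedance: Mathematical Properties and Optimization". *SIAM Journal on Optimization* 28:1077–1103.
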